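\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lambdamax}{\lambda_{\max}}

\title{Phase Transition, Gridlock \& Throughput Analysis of an\\ Uncontrolled Horizontal Traffic Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the horizontal traffic queue (HTQ) of Motie and Savla. Vehicles join a ring of length $L$ at Poisson rate $\lambda$, at i.i.d.\ locations with support $[0,\ell]$, and leave after i.i.d.\ trips of maximal length $R<\infty$. The speed of a vehicle is the $m$-th power of the gap ahead of it. The throughput is known for $m=1$, and simulations have suggested a phase transition at this value. We prove that the transition occurs. For every $m<1$, the queue is stable at all arrival rates without any release control, and its stationary mean length is of order $\lambda^{1/(1-m)}$ as $\lambda\to\infty$. For $m>1$ and $\ell+R>L$, the throughput is zero: at every $\lambda>0$, the long-run departure rate vanishes almost surely. In the same regime, the throughput over a long finite horizon $T$ is of order $(\log T)^{1-m}$. For $m>1$ and $\ell+R<L$, the throughput is positive and finite, and we determine it within a factor $1+m\log\frac{L}{L-\ell-R}$. Our bounds also settle some, but not all, of the cases with $\ell+R=L$.
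\end{abstract}

\section{Introduction}

We study a queue whose server is a single-lane ring road. Vehicles appear at random times and places, drive a random distance, and leave. Each drives at speed $y^m$, where $y$ is the gap to the next vehicle and $m>0$ is a parameter. This horizontal traffic queue (HTQ) is due to Motie and Savla \cite{MS}. Its throughput is the supremum of the arrival rates at which the number of vehicles does not diverge. The model isolates the question of how a local car-following rule determines the demand that a road can carry.

Let $L$ be the length of the ring and $\bar\psi$ the mean trip length. In the linear case $m=1$, the throughput is $L/\bar\psi$ \cite[Theorem 1]{MS}. In the sub-linear case $m<1$, it is at least $L^m/\bar\psi$ \cite[Proposition 6]{MS}. The main sub-linear result, \cite[Theorem 4]{MS}, improves this bound when the arrival locations have a bounded density and a controller may delay arrivals and release them in batches. The improved bound is finite for each $m$ and each permitted mean delay, and it diverges as $m\to0^+$ if the permitted delay is large enough. In the super-linear case $m>1$, lower bounds are known over finite horizons and under batch release \cite[Theorems 2, 3, 5]{MS}. The simulations in \cite{MS} point to a transition from unbounded to bounded throughput at $m=1$, whose proof is left there as a problem. We know of no later work that settles it.

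For $m<1$, we show that the throughput is infinite. No controller, delay or density assumption is needed, and $m$ may be arbitrarily close to one. We also bound the stationary mean queue length from above and below, with matching order $\lambda^{1/(1-m)}$ as the arrival rate $\lambda$ grows. The obstacle is that the sum of the speeds can be as low as $L^m$ however long the queue is. We avoid it by bounding the distance covered by an individual vehicle, regardless of where others cut in.

For $m>1$, the answer depends on whether trips can overlap around the ring. Let $[0,\ell]$ be the support of the arrival locations and $R$ the maximal trip length. If $\ell+R>L$, groups of vehicles eventually block one another in a cycle, and fresh arrivals replenish the groups faster than they disperse. The throughput is then zero. For small $\lambda$, this gridlock takes a time $\exp(\Theta(\lambda^{-1/(m-1)}))$ to set in, so it can be invisible in a simulation. If $\ell+R\le L$, we give explicit upper and lower bounds on the throughput. They differ by at most a logarithmic factor when $\ell+R<L$.

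Throughput on ring roads has since been analyzed for other dynamics, including ramp metering under safety constraints \cite{PSI} and a cellular ring with on-ramp queues \cite{SKMB}. In those models, vehicles wait off the road until there is room for them. Gridlock caused by an outflow that falls with accumulation is familiar from macroscopic models \cite{Daganzo}, and \cite{Krall} shows, for a model of a single street, how Poisson fluctuations can trigger lasting congestion. Our zero-throughput result has the same intuition behind it. In the HTQ, however, the outflow is not a function of the accumulation, and the persistence of slow configurations has to be proved. Our two deterministic lemmas adapt the maximum and comparison principles for follow-the-leader systems, as used for example in \cite{DR,CF}, to a road on which vehicles appear and disappear.

To summarize, we prove the phase transition proposed in \cite{MS}, find the throughput exactly for $m<1$ and for $m>1$ with $\ell+R>L$, and obtain the order of the finite-horizon throughput in the latter case. For $m>1$ with $\ell+R\le L$, we obtain two-sided bounds but no general exact formula.

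Section~\ref{sec:setup} describes the model. Section~\ref{sec:travel} bounds the distances that vehicles travel, and Section~\ref{sec:blocking} uses these bounds to study blocking. The throughput theorems are in Section~\ref{sec:throughput}, and Section~\ref{sec:conclusions} lists open questions. The appendix contains the standard probabilistic facts that we use.

\subsection*{Notations}
We write $\delta_x$ for the unit mass at $x$, and $U_{[0,L]}$ for the uniform distribution on $[0,L]$. Logarithms are natural, and a.s.\ stands for almost surely. The supremum of an empty set is zero. Sample paths are right-continuous.

\section{The Horizontal Traffic Queue (HTQ) Setup}\label{sec:setup}

The road is a circle of length $L$. Vehicles arrive according to a Poisson process of rate $\lambda>0$. Each has an arrival location $z$ with law $\varphi$ and a trip length $d$ with law $\psi$, and all these variables are independent. We call this marked Poisson process the \emph{input}.

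As in \cite{MS}, the support of $\varphi$ is $[0,\ell]$ for some $\ell\in[0,L]$. Any mass at $L$ is assigned to $0$, which is the same point of the circle. The law $\psi$ is concentrated on $(0,R]$, where $R<\infty$ is the largest point of its support, and has mean $\bar\psi$. Both laws may have atoms. An \emph{initial condition} consists of $n_0\ge0$ cyclically ordered vehicles, with their locations and their remaining trip lengths in $(0,R]$. These assumptions are in force throughout.

\subsection{Vehicle dynamics}
Arrivals and departures are called \emph{jumps}. Let $N(t)$ be the number of vehicles present at time $t$. Between jumps, number them in the direction of travel, and let $y_i$ be the gap from vehicle $i$ to vehicle $i+1$, with cyclic indices. Then $\sum_i y_i=L$, and the locations $x_i$ satisfy
\begin{equation}\label{eq:dyn}
\dot x_i=y_i^m,\qquad \dot y_i=y_{i+1}^m-y_i^m .
\end{equation}
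Solutions with non-negative gaps exist, since the vector field is continuous and $\dot y_i\ge0$ when $y_i=0$. They are unique, also for $m<1$, since monotonicity of $y\mapsto y^m$ makes $\sum_i|y_i-\tilde y_i|$ non-increasing for any two solutions. A vehicle departs on completing its trip. A vehicle that arrives at an occupied location is placed behind those already there.

The \emph{service rate} is $\sum_i y_i^m$. For $N\ge1$ vehicles, it satisfies \cite[Lemma 2]{MS}
\begin{equation}\label{eq:rate}
\sum_i y_i^m\le L^mN^{1-m}\quad(m<1),\qquad\quad L^mN^{1-m}\le\sum_i y_i^m\le L^m\quad(m>1).
\end{equation}

\subsection{Vehicle coordinates on the line}
We unroll the circle, so that each vehicle is represented by \emph{copies} on $\RR$ spaced $L$ apart. The copies are linearly ordered, and two copies keep their order while both are present. The speed of a copy is the $m$-th power of its distance to the next copy. A vehicle that arrives after time $0$ is called \emph{new}. Its \emph{coordinate} is the position of the copy that starts at $z$. The coordinate thus moves from $z$ to the \emph{destination} $z+d$, without reduction modulo $L$.

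\subsection{Problem statement}
\begin{definition}[Stability and Throughput]\label{def:throughput}
The HTQ is \emph{stable} if it a.s.\ becomes empty from every initial condition, and a busy period started by an arrival to the empty road has finite mean. For a given initial condition and $\delta\in[0,1)$, the \emph{throughput} is
\[
\lambdamax(\delta):=\sup\Big\{\lambda>0:\ \Pr\big(\liminf_{t\to\infty}N(t)<\infty\big)\ge1-\delta\Big\}.
\]
With $\tau:=\sup\{t\ge0:N(t)=0\}$, the \emph{throughput over the horizon} $T$ is
\[
\lambdamax(\delta,T):=\sup\{\lambda>0:\ \Pr(\tau>T)\ge1-\delta\}.
\]
\end{definition}

\begin{remark}
In \cite{MS}, boundedness of the queue is written as $N(t)<\infty$ for all $t$, which holds for every Poisson input if read literally. Definition~\ref{def:throughput} follows the way the notion is used in the proofs there. Over the infinite horizon, those proofs distinguish between returning to the empty state and $N(t)\to\infty$. Over a finite horizon, they work with events on which every busy period begun by time $T$ ends, that is, on which $\tau>T$. Our infinite-horizon results are insensitive to the precise reading: every lower bound comes from stability, and every upper bound from a.s.\ linear growth of $N(t)$.
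\end{remark}

\section{Travel Distance Properties of the Horizontal Traffic Queue}\label{sec:travel}

The two lemmas in this section are deterministic and hold for all $m>0$. The first shows that a limited number of vehicles can delay a given vehicle only by a limited amount.

\begin{lemma}[Clearing Time]\label{lem:clear}
Let $K\ge1$ be real. Suppose that at most $K$ distinct vehicles are present at some time in $[t_0,t_1]$, and that
\[
t_1-t_0\ge(R+L)(K/L)^m .
\]
Then every vehicle present at $t_0$ has departed by $t_1$.
\end{lemma}

\begin{proof}
Suppose that some vehicle is present throughout $[t_0,t_1]$. Let $X_0(t)$ be the position of one of its copies, and let $X_k(t)$ be the position of the $k$-th copy ahead of it at time $t$, counting the copies of all vehicles. Put $h=L/K$ and
\[
U(t):=\min_{k\ge0}\big(X_k(t)-kh\big).
\]
Since $X_{k+N}=X_k+L$ and $Nh\le L$, the minimum is attained at some $k\le N(t)-1$.

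Between jumps, $U$ is the minimum of finitely many $C^1$ functions, so its right derivative equals $\dot X_k$ for some minimizing $k$. Minimality gives $X_{k+1}-X_k\ge h$. Hence $U$ increases at rate at least $h^m$.

A departure decreases no $X_k$, and so does not decrease $U$. Consider an arrival that raises the queue length from $N$ to $N+1$. Afterwards the minimum is attained at some $k\le N$. The position $X_0$ is unchanged, and exactly one of the next $N$ copies belongs to the arriving vehicle. Thus $X_k(t)\ge X_{k-1}(t^-)$ for $1\le k\le N$, and $U$ drops by at most $h$.

Finally, $U(t_0)\ge X_0(t_0)-(N(t_0)-1)h$, and there are at most $K-N(t_0)$ arrivals in $(t_0,t_1]$. Therefore
\[
X_0(t_1)\ge U(t_1)\ge X_0(t_0)+h^m(t_1-t_0)-(K-1)h>X_0(t_0)+R .
\]
This is impossible, because no trip is longer than $R$.
\end{proof}

The second lemma bounds the number of vehicles that can advance into a stretch of road which none of them leaves. For $\eta,t>0$, define
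\begin{equation}\label{eq:M}
M_\eta(t):=\big\lceil R\,(t/\eta)^{1/m}\big\rceil .
\end{equation}
This function is non-decreasing in $t$, and it is $o(t)$ as $t\to\infty$ precisely when $m>1$.

\begin{lemma}[Advance of a Confined Group]\label{lem:group}
Let $0<b-a\le R$ and $0<t_1-t_0\le t$. Let $\mc P$ be a set of new vehicles, each of which either has coordinate at most $a$ at time $t_0$, or arrives during $(t_0,t_1]$ at a coordinate at most $a$. Suppose that at time $t_1$ all of them are present and have coordinates at most $b$. Then at most $M_\eta(t)$ of them have coordinates greater than $a+\eta$ at time $t_1$.
\end{lemma}

\begin{proof}
Put $M=M_\eta(t)$ and $h=(b-a)/M$, so that $h^mt\le\eta$. It suffices to show that, when $|\mc P|=M+1$, some member has coordinate at most $a+\eta$ at time $t_1$. Let $X_0(s)\ge X_1(s)\ge\cdots$ be the coordinates, from front to back, of the members present at time $s\in[t_0,t_1]$. Define
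\[
U(s):=\max\Big\{b,\ \max_k\big(X_k(s)+kh\big)\Big\},
\]
with $U(s)=b$ if no member has arrived yet. Since $k\le M$, any term with $X_k\le a$ is at most $b$. In particular, $U(t_0)=b$. When a member arrives, the members ahead of it keep their indices, and all the other members have coordinates at most $a$. Thus $U$ has no upward jumps.

Whenever $U(s)>b$, every maximizing index $k$ is positive, because $X_0(s)\le b$. Maximality gives $X_{k-1}-X_k\le h$. Vehicles outside $\mc P$ can only shorten the gap of member $k$, so its speed is at most $h^m$. It follows that $U(t_1)\le b+h^m(t_1-t_0)\le b+\eta$. Hence $X_M(t_1)\le U(t_1)-Mh\le a+\eta$.
\end{proof}

\section{Blocking Properties of the Horizontal Traffic Queue}\label{sec:blocking}

Throughout this section, $m>1$. Suppose that one vehicle is nearly stationary for a time $t$. The number of vehicles that arrive behind it and need to pass its location is of order $t$. By Lemma~\ref{lem:group}, only $O(t^{1/m})$ of them advance appreciably, so the others become obstacles in their turn. We apply this observation first around the whole ring and then along a part of it.

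\subsection{Blocking Around the Ring}

\begin{definition}[Frame]\label{def:frame}
A \emph{frame} consists of a number $\eta>0$ and points $0=a_1<\dots<a_J<a_{J+1}=L$ such that, for $1\le j\le J$,
\[
\varphi([a_j,a_j+\eta])>0,\qquad 4\eta<a_{j+1}-a_j<R-4\eta .
\]
Put $b_j:=a_{j+1}+4\eta$. A new vehicle has \emph{type} $j$ if $z\in[a_j,a_j+\eta]$ and $z+d>b_j$. It is \emph{trapped} if $z\le a_j$ and $z+d>a_j+3\eta$ for some $j\le J$.
\end{definition}

The types are mutually exclusive. Each has positive probability, since $b_j-a_j<R$. We denote the smallest of these probabilities by $p$.

\begin{lemma}[Existence of Frames]\label{lem:frame}
If $\ell+R>L$, there are frames for which the probability of being trapped is arbitrarily close to one.
\end{lemma}

\begin{proof}
Fix $0<\eps<\min\{1,R/4\}$. If $\varphi(\{\ell\})>0$, then $\ell<L$, and we take $a_J=\ell$. Otherwise, take $a_J\in(0,\ell)$ with $\varphi((a_J,\ell])\le\eps$ and $L-a_J<R$. Choose the remaining points by dividing $[0,a_J]$ into steps of length at most $\eps$, with $J=1$ if $a_J=0$. Every $a_j$ with $j\le J$ is an atom of $\varphi$ or lies in $[0,\ell)$. Hence every sufficiently small $\eta\le\eps$ gives a frame. A vehicle with $z\le a_J$ and $d>4\eps$ is trapped. This has probability at least $(1-\eps)\,\psi((4\eps,R])$, which tends to one as $\eps\to0$.
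\end{proof}

Given a frame and $\theta\ge2$, put $T_{-1}=0$ and $T_n=\theta^n\eta/L^m$ for $n\ge0$. Let $\mc E_n$ be the event that more than $2M_\eta(T_{n+2})$ vehicles of each type arrive during $(T_{n-1},T_n]$, and let
\begin{equation}\label{eq:E}
\mc E:=\bigcap_{n\ge0}\mc E_n .
\end{equation}
This event depends only on the input.

\begin{proposition}\label{prop:ring}
On $\mc E$, the following holds for every initial condition. For all $n\ge0$ and $j\le J$, some new vehicle is present with coordinate in $[a_j,a_j+3\eta]$ throughout $[T_n,T_{n+2}]$.
\end{proposition}

\begin{proof}
Denote the assertion for a given $n$ by $(B_n)$. We prove it together with the following one.
\begin{itemize}
\item[$(A_n)$] For each $j$, there is a set $\mc P_j$ of more than $M_\eta(T_{n+2})$ vehicles of type $j$ that are present at time $T_n$ with coordinates in $[a_j,a_j+2\eta]$.
\end{itemize}
Below, a vehicle or set with index $J+1$ means the copy of the one with index $1$, shifted by $L$.

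Speeds are at most $L^m$, so no vehicle moves more than $\eta$ by time $T_0$. Thus $\mc E_0$ implies $(A_0)$.

We next show that $(A_n)$ implies $(B_n)$. Let $\sigma$ be the first time at which, for some $j$, a member of $\mc P_j$ reaches $b_j$, with $\sigma=\infty$ if there is none. Put $\sigma'=\min\{\sigma,T_{n+2}\}$. No member of any $\mc P_j$ departs by time $\sigma'$. Apply Lemma~\ref{lem:group} on $[T_n,\sigma']$, with $a=a_j+2\eta$, $b=b_j$ and $t=T_{n+2}$. It shows that, for every $j$, the rearmost member of $\mc P_j$ has coordinate at most $a_j+3\eta$ at time $\sigma'$. All members of $\mc P_j$ start behind the rearmost member of $\mc P_{j+1}$ and cannot overtake it. Their coordinates at time $\sigma'$ are therefore at most $a_{j+1}+3\eta<b_j$. Hence $\sigma>T_{n+2}$, and the rearmost members are the vehicles required in $(B_n)$.

Finally, we show that $(B_n)$ and $\mc E_{n+1}$ imply $(A_{n+1})$. The vehicles of type $j$ that arrive during $(T_n,T_{n+1}]$ start behind the vehicle supplied by $(B_n)$ for the index $j+1$. They cannot pass $a_{j+1}+3\eta<b_j$ by time $T_{n+1}$, so all of them are still present then. By Lemma~\ref{lem:group}, with $a=a_j+\eta$, $b=b_j$ and $t=T_{n+3}$, at most $M_\eta(T_{n+3})$ of them are beyond $a_j+2\eta$ at time $T_{n+1}$. On $\mc E_{n+1}$ they number more than $2M_\eta(T_{n+3})$, which gives $(A_{n+1})$.
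\end{proof}

\subsection{Spillback to the Origin}

When $\ell+R\le L$, the chain of obstacles cannot close into a cycle. It can still reach back to the origin.

\begin{lemma}[Spillback]\label{lem:spill}
Let $\ell+R\le L$, $0<b<\ell+R$ and $0<\eps<L$. There are random variables $\omega(s,t)\ge0$, for $0\le s<t$, with the following properties.
\begin{enumerate}
\item $\omega(s,t)$ is determined by the input on $(s,t]$, and $\sup_{s<t}\omega(s,t)/t\to0$ a.s.\ as $t\to\infty$.
\item For every initial condition, if some new vehicle is present with coordinate at most $b$ throughout $[s,t]$, then the arc $[0,\eps]$ is unoccupied for a total time of at most $\omega(s,t)$ during $[s,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $3\eta<\min\{\eps,\,b,\,R,\,\ell+R-b\}$, and put $C_k=[k\eta,(k+1)\eta)$. Let $k_*$ be the largest index with $\varphi(C_{k_*})>0$. Since $\varphi$ has support $[0,\ell]$, we have $(k_*+1)\eta\ge\ell$, and $\varphi(C_k)>0$ for $0\le k\le k_*$.

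For $1\le k\le b/\eta$, put $k'=\min\{k-1,k_*\}$. Say that a new vehicle is of \emph{class} $k$ if $z\in C_{k'}$ and $z+d>(k+2)\eta$. Classes may overlap. Each has positive probability, because
\[
(k+2-k')\eta\le\max\{3\eta,\ b-\ell+3\eta\}<R .
\]
Let $\gamma=\gamma(s,t)$ be one plus the supremum of the lengths of those intervals $(s',t']\subset(s,t]$ in which some class has at most $M_\eta(t)$ arrivals. Define $\omega(s,t):=(b/\eta+1)^2\gamma(s,t)$. By the strong law, the counting process of each class a.s.\ differs from its linear mean by $o(t)$, uniformly on $[0,t]$. Since also $M_\eta(t)=o(t)$, the first property follows.

Call a new vehicle a \emph{$k$-obstacle} on a time interval if it is present with coordinate in $[k\eta,(k+2)\eta]$ throughout that interval. Suppose that $1\le k\le b/\eta$, and that there is a $k$-obstacle on $[s',t']\subset[s,t]$, where $t'-s'\ge\gamma$. More than $M_\eta(t)$ vehicles of class $k$ arrive during $(s',s'+\gamma]$. They start behind the obstacle, so at time $t'$ they are all present with coordinates at most $(k+2)\eta$. By Lemma~\ref{lem:group} with $a=(k'+1)\eta$, one of them has coordinate at most $(k'+2)\eta$ at time $t'$. It is a $k'$-obstacle on $[s'+\gamma,t']$.

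Since $k'<k$, iteration shows that a $k$-obstacle on $[s',t']$ forces $[0,2\eta]\subset[0,\eps]$ to be occupied throughout $[s'+k\gamma,t']$, whenever this interval is non-empty. The coordinate of the vehicle in the second property is non-decreasing. Hence $[s,t]$ splits into at most $b/\eta+1$ intervals, on each of which that vehicle is a $k$-obstacle for some $k\le b/\eta$. Adding up the exceptional times completes the proof.
\end{proof}

\section{Throughput Analysis}\label{sec:throughput}

\subsection{Sub-linear Case: $m<1$}

We begin with a tail bound that is uniform in time. Put
\[
K_*:=\max\Big\{2,\ \big(12\lambda(R+L)/L^m\big)^{1/(1-m)}\Big\},
\]
so that
\begin{equation}\label{eq:Kstar}
(R+L)(K/L)^m\le\frac{K}{12\lambda}\qquad\text{for all }K\ge K_* .
\end{equation}

\begin{proposition}\label{prop:tail}
For $m\in(0,1)$, $\lambda>0$ and any initial condition with $n_0$ vehicles,
\[
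\Pr(N(t)>K)\le2e^{\,n_0-K/2}\qquad\text{for all }t\ge0,\ K\ge K_* .
\]
\end{proposition}

\begin{proof}
Regard the road as empty at negative times, and the initial vehicles as arriving at time $0$. For $j\ge0$, put $t_j=t-(2^j-1)K/(12\lambda)$, and let $Z_j$ be the number of arrivals in $(t_{j+2},t_j]$. Then $Z_j$ is at most $n_0$ plus a Poisson variable of mean at most $2^jK/4$. By Lemma~\ref{lem:poisson} and $K\ge2$,
\[
\Pr\big(Z_j>2^jK\text{ for some }j\big)\le\sum_{j\ge0}e^{\,n_0-2^jK/2}\le2e^{\,n_0-K/2}.
\]

Suppose now that $Z_j\le2^jK$ for all $j$. We show, by downward induction on $j$, that every vehicle present at $t_j$ arrived after $t_{j+1}$. This is trivial if $t_{j+1}<0$. Let $t_{j+1}\ge0$, and assume the claim for $j+1$. Then every vehicle present at some time in $[t_{j+1},t_j]$ is counted by $Z_j$, so there are at most $2^jK$ such vehicles. The interval has length $2^jK/(12\lambda)$. By \eqref{eq:Kstar} and Lemma~\ref{lem:clear}, all vehicles present at $t_{j+1}$ have left by $t_j$, as claimed. The case $j=0$ gives $N(t)\le Z_0\le K$.
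\end{proof}

\begin{theorem}\label{thm:sub}
For every $m\in(0,1)$, the HTQ is stable at every $\lambda>0$. Hence, for every initial condition and every $\delta\in[0,1)$,
\[
\lambdamax(\delta)=+\infty .
\]
Moreover, $N(t)$ converges in distribution to a limit $N_\infty$, whose law does not depend on the initial condition, and
\[
\Big(\frac{\lambda\bar\psi}{L^m}\Big)^{\frac1{1-m}}\le\EE N_\infty\le\Big(\frac{12\lambda(R+L)}{L^m}\Big)^{\frac1{1-m}}+4 .
\]
\end{theorem}

\begin{proof}
Let $K\ge K_*$. If $N(t)\le K$ and nothing arrives during the next $K/(12\lambda)$ time units, then the road is empty at the end of that period, by Lemma~\ref{lem:clear} and \eqref{eq:Kstar}. Thus, given the history up to an integer time $k$, the probability that the road is ever empty is at least $\exp(-\max\{N(k),K_*\}/12)$. Proposition~\ref{prop:tail} and Fatou's lemma give $\liminf_kN(k)<\infty$ a.s., so these conditional probabilities a.s.\ do not tend to zero. By L\'evy's zero--one law, the road a.s.\ becomes empty.

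From the empty state, the process runs through i.i.d.\ cycles, each made of an exponential idle period and a busy period $B$. By the strong law, the fraction of idle time converges a.s.\ to $1/(1+\lambda\EE B)$, which is zero if $\EE B=\infty$. Choose $K\ge K_*$ with $2e^{-K/2}\le1/2$. Proposition~\ref{prop:tail} and the first observation give $\Pr(N(t)=0)\ge\frac12e^{-K/12}$ for all $t\ge K/(12\lambda)$. By bounded convergence, $\EE B<\infty$. This proves stability.

Lemma~\ref{lem:regen} now provides $N_\infty$. Proposition~\ref{prop:tail} with $n_0=0$ gives $\Pr(N_\infty>K)\le2e^{-K/2}$ for $K\ge K_*$. Hence $\EE N_\infty\le K_*+2$, which implies the upper bound.

Whenever the road is empty, the integral of the service rate equals the total length of all trips so far. Letting $t\to\infty$ along such times, and using \eqref{eq:rate}, Lemma~\ref{lem:regen} and Jensen's inequality, we obtain
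\[
\lambda\bar\psi\le L^m\,\EE\big[N_\infty^{1-m}\big]\le L^m(\EE N_\infty)^{1-m}. \qedhere
\]
\end{proof}

\subsection{Super-linear Case: $m>1$ and $\ell+R>L$}

\begin{theorem}\label{thm:super}
Let $m>1$ and $\ell+R>L$. For every $\lambda>0$ and every initial condition,
\[
\lim_{t\to\infty}\frac{N(t)}{t}=\lambda\qquad\text{a.s.}
\]
In particular, the long-run departure rate is a.s.\ zero, and $\lambdamax(\delta)=0$ for every $\delta\in[0,1)$.
\end{theorem}

\begin{proof}
Fix a frame and $\theta\ge2$, and let $\pi$ be the probability of being trapped. The events $\mc E_n$ are independent, and each has positive probability. The number of arrivals of a given type in $(T_{n-1},T_n]$ is Poisson with mean at least $\lambda pT_n/2$, whereas $2M_\eta(T_{n+2})=o(T_n)$. By Lemma~\ref{lem:poisson}, $\sum_n(1-\Pr(\mc E_n))<\infty$. Therefore $\Pr(\mc E)>0$.

Suppose that $\mc E$ occurs, and let $t\in[T_{n+1},T_{n+2}]$. A trapped vehicle that arrives during $(T_n,t]$ starts behind one of the vehicles in Proposition~\ref{prop:ring}. Its destination lies beyond the interval to which that vehicle is confined, so it is still present at time $t$. Since $t/\theta\ge T_n$, the queue length $N(t)$ is at least the number of trapped arrivals in $(t/\theta,t]$.

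Intersect $\mc E$ with the probability-one event on which the trapped arrivals obey the strong law. On this intersection, for every initial condition,
\[
\liminf_{t\to\infty}N(t)/t\ge\lambda\pi(1-1/\theta).
\]
By Lemma~\ref{lem:shift}, this inequality holds a.s. Let $\theta\to\infty$ and, using Lemma~\ref{lem:frame}, let $\pi\to1$ along a sequence of frames. This gives $\liminf N(t)/t\ge\lambda$ a.s. The strong law for the arrivals gives $\limsup N(t)/t\le\lambda$.
\end{proof}

\begin{remark}[Other Speed Laws]\label{rem:V}
Replace $y^m$ by a continuous non-decreasing function $V(y)$ that vanishes only at $y=0$. Lemma~\ref{lem:clear} then holds with clearing time $(R+L)/V(L/K)$. If $V(y)/y\to\infty$ as $y\to0$, this time is $o(K)$, so the analogue of \eqref{eq:Kstar} holds for some $K_*\ge2$. The proof of stability in Theorem~\ref{thm:sub} is then unchanged. Lemma~\ref{lem:group} holds with $M_\eta(t)$ equal to the least integer $M\ge1$ for which $tV(R/M)\le\eta$. If $V(y)/y\to0$ as $y\to0$, this is $o(t)$, and Theorem~\ref{thm:super} follows with $T_0=\eta/V(L)$. In particular, both conclusions survive a speed limit, $V(y)=\min\{y^m,v_{\max}\}$.
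\end{remark}

\subsection{Throughput over Finite Horizons for $m>1$ and $\ell+R>L$}

By Theorem~\ref{thm:super}, the last time $\tau$ at which the road is empty is a.s.\ finite. We now estimate it. The lower bound uses the idea of \cite[Proposition 4]{MS}, that a short queue is served at a guaranteed rate. The matching upper bound comes from Proposition~\ref{prop:ring}.

\begin{theorem}\label{thm:finite}
Let $m>1$ and $\ell+R>L$. There are $c_1,c_2>0$, depending only on $L,m,\varphi,\psi$, such that for every fixed initial condition
\[
\lim_{\lambda\to0^+}\Pr\Big(c_1\lambda^{-\frac1{m-1}}<\log\tau\le c_2\lambda^{-\frac1{m-1}}\Big)=1 .
\]
Moreover, for every $\delta\in(0,1)$ and all sufficiently large $T$,
\[
\Big(\frac{c_1}{\log T}\Big)^{m-1}\le\lambdamax(\delta,T)\le\Big(\frac{c_2}{\log T}\Big)^{m-1}.
\]
\end{theorem}

\begin{proof}
Write $\nu=\lambda^{-1/(m-1)}$, and indicate the arrival rate by a subscript. We show that, as $\lambda\to0^+$,
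\begin{equation}\label{eq:two}
\Pr\nolimits_\lambda(\tau\le e^{c_1\nu})\to0,\qquad
\sup_{\lambda'\ge\lambda}\Pr\nolimits_{\lambda'}(\tau>e^{c_2\nu})\to0 .
\end{equation}
This gives the first assertion. The second follows by taking $\lambda=(c_i/\log T)^{m-1}$, for which $e^{c_i\nu}=T$.

For the first limit, put $K=(L^m/(4R\lambda))^{1/(m-1)}$ and $s=RK^m/L^m=K/(4\lambda)$. Consider a busy period that starts with $n$ vehicles. Suppose that these vehicles, together with the arrivals in the next $s$ time units, number at most $K$. Their trips total at most $KR$. By \eqref{eq:rate}, they are served at rate at least $L^mK^{1-m}=KR/s$ while the road is busy, so the busy period ends within time $s$. By Lemma~\ref{lem:poisson}, the busy period is therefore infinite with probability at most $e^{n-K/2}$. The expected number of busy periods that start in $(0,T]$ is at most $\lambda T$. The strong Markov property of the input and a union bound give
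\[
\Pr(\tau\le T)\le(e^{n_0}+e\lambda T)\,e^{-K/2}.
\]
Taking $T=e^{K/4}$ proves the first limit, with $c_1=\frac14(L^m/(4R))^{1/(m-1)}$.

For the second limit, fix a frame and take $\theta=2$. The event $\mc E_n$ requires each of $J$ independent Poisson variables to be at least $k_n:=2M_\eta(T_{n+2})+1$. There are $c,C>0$, independent of $n$ and $\lambda$, such that these variables have means at least $c\lambda2^n$, and $k_n\le\kappa_n:=C2^{n/m}$. Let $n_*$ be the least $n\ge0$ with $c\lambda2^n\ge4\kappa_n$. As $\lambda\to0^+$, we have $n_*\to\infty$ and $2^{n_*/m}=\Theta(\nu)$. Split $\mc E$ into
\[
\mc E'=\bigcap_{n<n_*}\mc E_n,\qquad \mc E''=\bigcap_{n\ge n_*}\mc E_n .
\]
Lemma~\ref{lem:poisson} gives $\Pr(\mc E'')\ge1-J\sum_{n\ge n_*}e^{-\kappa_n}\to1$. For $n<n_*$, we have $c\lambda2^n/k_n\ge2^{n-n_*}$, so the last bound in Lemma~\ref{lem:poisson} gives $\Pr(\mc E_n)\ge2^{-J(1+n_*-n)\kappa_n}$. Consequently, for a constant $C'$ and all small $\lambda$,
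\[
-\log\Pr(\mc E')\le J\kappa_{n_*}\sum_{i\ge1}(1+i)2^{-i/m}\le C'\nu .
\]

The event $\mc E'$ depends on the input during $(0,D]$, where $D=T_{n_*-1}=O(\nu^m)$, and $\mc E''$ depends on the input after $D$. Cut time into consecutive windows of length $D$, and put $k=\lceil e^{2C'\nu}\rceil$. With probability at least $1-\exp(-e^{C'\nu})$, the time-shifted event $\mc E'$ occurs in one of the first $k$ windows. The input after the first such window is independent of the past, so the corresponding shift of $\mc E''$ has conditional probability $\Pr(\mc E'')$.

Thus, with probability tending to one, $\mc E$ occurs for the input shifted by one of $0,D,\dots,(k-1)D$. Adding arrivals preserves this event, so its probability is no smaller at any rate $\lambda'\ge\lambda$. When it occurs, Proposition~\ref{prop:ring} shows that the road is never empty after time $(k-1)D+T_0\le kD$. For small $\lambda$ we have $kD\le e^{3C'\nu}$. This proves \eqref{eq:two} with $c_2=3C'$.
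\end{proof}

\subsection{Super-linear Case: $m>1$ and $\ell+R\le L$}

In this case, the coordinates of the new vehicles on the road lie in $[0,L)$. Let $g(x):=\Pr(z\le x<z+d)$ be the probability that a trip covers $x$, so that $\int_0^Lg=\bar\psi$. Define
\begin{equation}\label{eq:bounds}
\underline\lambda:=\Big(\int_0^L\frac{g(x)}{(L-x)^m}\,\de x\Big)^{-1},\qquad
\overline\lambda:=\inf_{0\le a<\ell+R}\ \frac{(L-a)^m}{\int_a^Lg(x)\,\de x},
\end{equation}
with $\underline\lambda=0$ if the first integral diverges.

\begin{proposition}\label{prop:stable}
If $m>1$, $\ell+R\le L$ and $0<\lambda<\underline\lambda$, then the HTQ is stable.
\end{proposition}

\begin{proof}
Put $\Gamma(x)=\int_0^x(L-v)^{-m}\,\de v$. Let $W(t)$ be the sum of $\Gamma(q)-\Gamma(x)$ over the new vehicles present, where $x$ is the coordinate and $q=z+d$ is the destination. Arrivals add i.i.d.\ amounts of mean $1/\underline\lambda$ to $W$. In particular, $q<L$ a.s. Call the frontmost new vehicle the \emph{leader}, and write its coordinate as $L-u$.

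If the road is busy and no initial vehicle is present, the gap of the leader is at least $u$, so $\dot W\le-1$. A busy period started by an arrival to the empty road is therefore no longer than that of an M/G/1 queue with load $\lambda/\underline\lambda<1$. Hence it has finite mean.

It remains to show that the road empties when $n_0\ge1$. Choose $\eps\in(0,1)$ with $(1-\eps)^m>\lambda/\underline\lambda$. Call a busy instant \emph{bad} if there is no leader, or if the gap of the leader is less than $(1-\eps)u$. At all other busy instants between jumps, $\dot W\le-(1-\eps)^m$. By \eqref{eq:rate}, the total busy time without a leader is at most $n_0^mR/L^m$.

Consider a bad instant with a leader. The copies ahead of the leader in $[L-u,\,L-\eps u/2]$ belong to distinct initial vehicles. The first of them lies below $L-\eps u$, so their gaps add up to at least $\eps u/2$. One of them, at position $x$ say, has gap at least $\eps u/(2n_0)$. Since $L-x\le u$, it satisfies
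\[
\frac{\de}{\de t}\Gamma(x)\ge\Big(\frac{\eps}{2n_0}\Big)^m .
\]
Let $u_t$ be the minimum of $L-q$ over the arrivals in $(0,t]$. Up to time $t$ we have $u\ge u_t$, so $x\le L-\eps u_t/2$. Each initial vehicle travels at most $R\le L$, and so covers each part of the circle at most once. The bad time with a leader in $[0,t]$ is therefore at most
\[
n_0\,(2n_0/\eps)^m\,\Gamma(L-\eps u_t/2)=O(u_t^{1-m}).
\]
Since $\ell<L$, we have $\EE\Gamma(q)\le1/\underline\lambda+\Gamma(\ell)<\infty$, that is, $\EE(L-q)^{1-m}<\infty$. The maximum of $n$ i.i.d.\ non-negative integrable variables is a.s.\ $o(n)$. Thus $u_t^{1-m}=o(t)$, and the total bad time in $[0,t]$ is a.s.\ $o(t)$.

On the event that the road never empties, the strong law now gives, a.s.,
\[
0\le W(t)\le\big(\lambda/\underline\lambda-(1-\eps)^m\big)t+o(t).
\]
The right-hand side is eventually negative, so this event has probability zero.
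\end{proof}

\begin{proposition}\label{prop:unstable}
If $m>1$, $\ell+R\le L$ and $\lambda>\overline\lambda$, then $\liminf_{t\to\infty}N(t)/t>0$ a.s., for every initial condition.
\end{proposition}

\begin{proof}
Since $g$ vanishes beyond $\ell+R$, we can choose $0\le a<b<\ell+R$ and $\eps\in(0,L)$ such that
\[
\alpha:=\lambda\int_a^bg(x)\,\de x\ >\ \beta:=(L-a+\eps)^m .
\]
Let $W(t)$ now denote the total distance inside $[a,b]$ that the new vehicles present at time $t$ have yet to travel. Let $r(t)$ be the total amount added to $W$ by the arrivals in $(0,t]$. Then $r(t)/t\to\alpha$ a.s.

By \eqref{eq:rate}, $W$ never decreases at a rate above $L^m$. When the arc $[0,\eps]$ is occupied, there is a copy in $[L,L+\eps]$. The gaps of the copies in $[a,b]$ then add up to at most $L-a+\eps$. As $m>1$, the rate of decrease of $W$ is then at most $\beta$.

Put $\kappa=(\alpha-\beta)/2$, $\xi=\kappa/(2L^m)$ and $t_n=(1+\xi)^n$. Take $\omega$ from Lemma~\ref{lem:spill}. Almost surely, for all large $n$,
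\begin{equation}\label{eq:growth}
r(t_{n+1})-r(t_n)-L^m\omega(t_n,t_{n+1})\ge(\beta+\kappa)(t_{n+1}-t_n).
\end{equation}
Hence there is a deterministic $n_1$ such that, with positive probability, \eqref{eq:growth} holds for all $n\ge n_1$. This event depends only on the input after $t_{n_1}$. The event $r(t_{n_1})\ge(\kappa+L^m)t_{n_1}$ is independent of it and also has positive probability. Let $\mc F$ be their intersection.

We claim that on $\mc F$, for every initial condition, $W(t_n)\ge\kappa t_n$ for all $n\ge n_1$. This is clear for $n=n_1$. Assume it for $n$. The new vehicles present at $t_n$ still contribute at least $\kappa t_n-L^m\xi t_n=\kappa t_n/2$ to $W(t_{n+1})$. One of them is therefore present with coordinate at most $b$ throughout $[t_n,t_{n+1}]$. Lemma~\ref{lem:spill} and \eqref{eq:growth} give
\[
W(t_{n+1})\ge W(t_n)+r(t_{n+1})-r(t_n)-\beta(t_{n+1}-t_n)-L^m\omega(t_n,t_{n+1})\ge\kappa t_{n+1},
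\]
which proves the claim. It follows that $W\ge\kappa t_n/2$ throughout $[t_n,t_{n+1}]$. Since $W\le RN$, we obtain $\liminf N(t)/t\ge\kappa/(2R(1+\xi))$ on $\mc F$. Lemma~\ref{lem:shift} completes the proof.
\end{proof}

\begin{theorem}\label{thm:open}
Let $m>1$ and $\ell+R\le L$. For every initial condition and every $\delta\in[0,1)$,
\[
\frac{(L-\ell-R)^m}{\bar\psi}\le\underline\lambda\le\lambdamax(\delta)\le\overline\lambda\le\frac{L^m}{\bar\psi}.
\]
If $\ell+R<L$, then in addition
\[
\overline\lambda\le\Big(1+m\log\frac{L}{L-\ell-R}\Big)\underline\lambda .
\]
\end{theorem}

\begin{proof}
The two middle inequalities follow from Propositions~\ref{prop:stable} and~\ref{prop:unstable}. The first holds because $g$ vanishes beyond $\ell+R$, and the last follows by taking $a=0$ in \eqref{eq:bounds}. For $\ell+R<L$, put $G(a)=\int_a^Lg$, so that $G(a)\le(L-a)^m/\overline\lambda$. Integration by parts gives
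\[
\frac1{\underline\lambda}=\frac{G(0)}{L^m}+m\int_0^{\ell+R}\frac{G(a)}{(L-a)^{m+1}}\,\de a
\le\frac1{\overline\lambda}\Big(1+m\log\frac{L}{L-\ell-R}\Big). \qedhere
\]
\end{proof}

\begin{remark}\label{rem:examples}
The simulations in \cite{MS} use two settings. The setting $\varphi=\psi=U_{[0,L]}$ is covered by Theorem~\ref{thm:super}. In the setting $\varphi=\delta_0$, $\psi=\delta_L$, Theorem~\ref{thm:open} applies with $\overline\lambda=\inf_{a<L}(L-a)^{m-1}=0$. Together with Theorem~\ref{thm:sub} and \cite[Theorem 1]{MS}, this shows that in both settings the throughput is $+\infty$ for $m<1$, is $L/\bar\psi$ for $m=1$, and is $0$ for $m>1$. The positive numerical estimates for $m>1$ should therefore be read as finite-horizon quantities.

The case $\ell+R=L$ can also have positive throughput. For $\varphi=\delta_0$ and $\psi=U_{[0,L]}$, we get $\underline\lambda=(2-m)L^{m-1}$ when $1<m<2$, and $\overline\lambda=0$ when $m>2$. Our bounds do not decide whether the throughput is positive at $m=2$.
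\end{remark}

\section{Conclusions}\label{sec:conclusions}

The uncontrolled HTQ has a phase transition at $m=1$. Every sub-linear rule gives infinite throughput. Every super-linear rule gives finite throughput, which is zero if $\ell+R>L$ and positive if $\ell+R<L$. In the former case, the throughput over a horizon $T$ decays only like $(\log T)^{1-m}$.

Several questions remain. For $m>1$ and $\ell+R\le L$, we have not determined the behavior at arrival rates between $\underline\lambda$ and $\overline\lambda$. In particular, we have no complete criterion for positive throughput when $\ell+R=L$. We have also not identified the leading constants in Theorems~\ref{thm:sub} and~\ref{thm:finite}. Finally, our proofs rely on point vehicles with first-order dynamics, and do not cover vehicles of positive length or with inertia.

\section{Appendix}

The following facts are standard. We state them in the form used above.

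\begin{lemma}[Poisson Estimates]\label{lem:poisson}
Let $Z$ be Poisson with mean $\mu$. For every real $x$,
\[
\Pr(Z\ge x)\le e^{2\mu-x},\qquad \Pr(Z\le x)\le e^{x-\mu/2}.
\]
If $k\ge1$ is an integer and $0<v\le\min\{1,\mu/k\}$, then $\Pr(Z\ge k)\ge(v/2)^k$.
\end{lemma}

\begin{proof}
The first two bounds follow from Markov's inequality, since $\EE e^{Z}=e^{(e-1)\mu}$ and $\EE e^{-Z}=e^{-(1-1/e)\mu}$. For the third, write $Z$ as a sum of $k$ independent Poisson variables of mean $\mu/k$. Each is non-zero with probability at least $1-e^{-v}\ge v/2$.
\end{proof}

\begin{lemma}[Regeneration]\label{lem:regen}
If the HTQ is stable, then $N(t)$ converges in distribution to a finite random variable $N_\infty$, whose law does not depend on the initial condition. For every $f\ge0$ with $\EE f(N_\infty)<\infty$, we have $t^{-1}\int_0^tf(N(s))\,\de s\to\EE f(N_\infty)$ a.s.
\end{lemma}

\begin{proof}
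The process regenerates whenever the road becomes empty, and the first such time is a.s.\ finite. A cycle has finite mean. Its length has a density, being the sum of an exponential idle period and an independent busy period. The assertions are then the limit theorem and the time-average theorem for regenerative processes \cite[Chapter VI, Sections 1 and 3]{Asmussen}.
\end{proof}

\begin{lemma}[Shifting the Input]\label{lem:shift}
Let $c$ be a constant, and let $\mc F$ be an event of positive probability determined by the input. Suppose that on $\mc F$ we have $\liminf_{t\to\infty}N(t)/t\ge c$ for every initial condition. Then this inequality holds a.s., for every initial condition.
\end{lemma}

\begin{proof}
The portions of the input in consecutive unit intervals form an i.i.d.\ sequence. By the ergodic theorem, there is a.s.\ an integer $k\ge0$ such that the input shifted by $k$ belongs to $\mc F$. Apply the hypothesis to this shifted input, with the state at time $k$ as the initial condition. This gives $\liminf_{t\to\infty}N(k+t)/t\ge c$, which is the assertion.
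\end{proof}

\end{document}
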